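\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}

\title{\LARGE\bfseries A Short Proof of Approximate Global Convergence for Independent Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Chen, Lin, Song, and Wierman proved finite-sample guarantees for independent $Q$-learning and independent natural actor-critic, up to an error proportional to the dependence among the agents. We give a short proof of both theorems, with their stepsizes and constants. The only concentration result it needs is Hoeffding's lemma. Adding to each iterate the sum of the noise still to come removes the noise from the recursion and leaves the last iterate unchanged, so local convergence follows from a one-step induction. The sum of the local tables then nearly solves the Bellman equation of the true system, and both theorems follow from this one fact. The argument also reduces the dependence error by a factor of at least $2/(1-\gamma)$ for each algorithm.
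\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning, the joint state-action space grows exponentially with the number of agents. Independent learning (IL) avoids this cost by letting each agent run a single-agent algorithm on its own states, actions, and rewards. The resulting local trajectories are generally not Markov chains, so single-agent guarantees do not apply as stated.

\citet{jin} nevertheless proved high-probability, last-iterate bounds for independent $Q$-learning (IQL) and independent natural actor-critic (INAC). Their proof imports a theorem on stochastic approximation with state aggregation \citep{lin} and a convergence theorem for natural actor-critic \citep{chenmaguluri}. It connects them to the multi-agent problem through weighted projections and four comparison lemmas involving a separable Markov decision process (MDP). This suggests a question:
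\begin{center}
\emph{Can these guarantees be obtained directly from the update rules?}
\end{center}
We show that they can. Our contributions are as follows.
\begin{itemize}
\item \textbf{Local Convergence by a One-Step Induction.} We replace the state aggregation theorem by a direct argument (Lemma~\ref{lem:local}). The iterate is shifted by a tail sum of the noise, weighted only by the stepsizes. The recursion is never unrolled, and no product of stepsize factors or smoothed Lyapunov function appears.
\item \textbf{One Residual Bound for Both Algorithms.} We replace the projections and the four comparison lemmas by one identity for the Bellman residual of the summed tables (Proposition~\ref{prop:residual}). The value functions and optimal policy of the separable MDP are never used.
\item \textbf{A Smaller Dependence Error.} For $n$ agents with dependence level $\cE$, the error $8n\gamma\cE/(1-\gamma)^3$ of IQL becomes $4n\gamma\cE/(1-\gamma)^2$. The error $8n\gamma\cE/(1-\gamma)^4$ of INAC becomes $4n\gamma^2\cE/(1-\gamma)^3$.
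\end{itemize}

\subsection{Related Literature}

Each tool used here has a precedent, which we record below. Our contribution is the short argument obtained by combining them.

\paragraph{$Q$-Learning and Stochastic Approximation.} The results closest to Lemma~\ref{lem:local} are those of \citet{quwierman} and \citet{lin}. Their method unrolls the recursion and estimates several sums whose weights are coordinate-dependent products. We keep two of its ingredients: conditioning one mixing time into the past, and splitting a sum into residue classes, which goes back to \citet{hoeffding}. \citet{chandak}, building on \citet{bravo}, gives an elementary analysis that subtracts a running average of the \emph{past} noise. It is close in spirit to ours, but its theorems concern synchronous updates with martingale noise, and the running average again carries product weights. Correcting an iterate by \emph{future} noise is an idea from the perturbed-state method of the asymptotic theory \citep{kushneryin}. \citet{peng} obtains sharper single-agent rates for constant stepsizes, using Bellman envelopes and reverse hitting times.

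\paragraph{Independent Learning.} The averaged kernel that describes the limit of learning from partial observations appears in \citet{singh}. For policy evaluation, \citet{chenpeng} use this kernel to bound the error of an additive value decomposition by a distance to separable transitions. Proposition~\ref{prop:residual} rests on a one-step comparison of the same kind, which also applies to the optimality operator.

\paragraph{Natural Actor-Critic and Bellman Residuals.} Performance bounds in terms of the Bellman residual are due to \citet{williams} for greedy policies and to \citet{munos} for approximate policy iteration. We follow \citet{chenmaguluri} in viewing a natural policy gradient step as an almost greedy step. We prove the versions that we need.

\section{Problem Formulation}

We use the model of \citet{jin}. There are $n$ agents, with finite joint spaces $\cS=\prod_i\cS^i$ and $\cA=\prod_i\cA^i$, transition probabilities $P_a(s,s')$, and discount factor $\gamma\in(0,1)$. The reward is $\cR(s,a)=\sum_i\cR^i(s^i,a^i)$, where each $\cR^i$ takes values in $[0,1]$. For $z=(s,a)$ we write $z^i=(s^i,a^i)$. Throughout, $\|\cdot\|$ is the maximum norm and
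\[
H=\frac1{1-\gamma},\qquad m=\max_i|\cS^i||\cA^i|.
\]
A joint policy $\pi$ has discounted value functions $Q_\pi$ and $V_\pi$, with entries in $[0,nH]$. We set $V^\mu_\pi=\E_{s\sim\mu}V_\pi(s)$ and let $\pi_*$ be an optimal joint policy. The Bellman operators
\begin{align*}
(\cT_*Q)(s,a)&=\cR(s,a)+\gamma\sum_{s'}P_a(s,s')\max_{a'}Q(s',a'),\\
(\cT_\pi Q)(s,a)&=\cR(s,a)+\gamma\sum_{s',a'}P_a(s,s')\pi(a'\mid s')Q(s',a')
\end{align*}
are monotone $\gamma$-contractions with fixed points $Q_{\pi_*}$ and $Q_\pi$. Let $\cT$ be either one, with fixed point $Q^\circ$. Since $\cT(Q+c)=\cT Q+\gamma c$ for every constant $c$, iterating $\cT$ gives
\begin{equation}\label{eq:standard}
\cT Q\ge Q-c\ \Longrightarrow\ Q^\circ\ge Q-Hc,
\qquad
\|\cT Q-Q\|\le c\ \Longrightarrow\ \|Q^\circ-Q\|\le Hc .
\end{equation}

\subsection{The Dependence Level}

The dependence level of \citet{jin} is
\[
\cE=\min_{\hat P^1,\dots,\hat P^n}\ \max_{z=(s,a)}\Big\|P_a(s,\cdot)-\bigotimes_{i}\hat P^i(z^i,\cdot)\Big\|_{\rm TV},
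\]
where $\hat P^i$ ranges over the transition kernels from $\cS^i\times\cA^i$ to $\cS^i$. Let $P^i(z,\cdot)$ be the $i$-th marginal of $P_a(s,\cdot)$. Taking marginals does not increase total variation, so $P^i(z,\cdot)$ is within $\cE$ of the minimizing $\hat P^i(z^i,\cdot)$. Hence
\begin{equation}\label{eq:dep}
\|P^i(z,\cdot)-P^i(\tilde z,\cdot)\|_{\rm TV}\le2\cE\qquad\text{whenever }z^i=\tilde z^i .
\end{equation}
This is the only property of $\cE$ that we use.

\section{Main Results}

We describe the two algorithms, state the guarantees, and outline the argument. Appendix~\ref{app} contains the complete proofs.

\subsection{Independent $Q$-Learning}

The agents follow a fixed behavior policy and generate a trajectory $Z_k=(S_k,A_k)$ from an arbitrary initial state. Agent $i$ starts from $Q^i_0=0$. For $k=0,\dots,K-1$, it changes only the visited entry of its table:
\begin{equation}\label{eq:update}
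Q^i_{k+1}(Z^i_k)=(1-\alpha_k)Q^i_k(Z^i_k)+\alpha_k\big(\cR^i(Z^i_k)+\gamma\,(v^iQ^i_k)(S^i_{k+1})\big).
\end{equation}
In IQL the backup is $(v^iq)(y)=\max_{a^i}q(y,a^i)$. The output $\pi_K$ lets each agent act greedily with respect to $Q^i_K$, with ties broken arbitrarily.

\subsection{Independent Natural Actor-Critic}

Independent TD-learning (ITD) for a product policy $\pi=(\pi^1,\dots,\pi^n)$ is the update \eqref{eq:update} with the backup $(v^iq)(y)=\sum_{a^i}\pi^i(a^i\mid y)q(y,a^i)$.

INAC starts from $\theta^i_0=0$ and uses the policies $\pi^i_{(t)}(a^i\mid s^i)\propto\exp\theta^i_t(s^i,a^i)$. In round $t=0,\dots,T-1$, the agents follow $\pi_{(t)}$ and run $K$ steps of ITD for $\pi_{(t)}$, starting from zero tables. With the resulting tables $Q^i_{t,K}$, they set $\theta^i_{t+1}=\theta^i_t+\eta_tQ^i_{t,K}$. We abbreviate $Q_{(t)}=Q_{\pi_{(t)}}$.

\subsection{Finite-Sample Analysis}

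Let $\Pi$ be a fixed set of joint policies that contains, almost surely, every policy used to collect samples.

\begin{assumption}\label{as:mix}
There are constants $\sigma'>0$, $M_1\ge0$, and $M_2\ge1$ such that, under each $\pi\in\Pi$, the chain $\{Z_k\}$ has a stationary distribution $d$ satisfying
\[
d^i(x):=\sum_{z:\,z^i=x}d(z)\ge\sigma',\qquad
\max_z\|\mathbb P(Z_k\in\cdot\mid Z_0=z)-d\|_{\rm TV}\le M_1e^{-k/M_2}
\]
for all $i$, all $x\in\cS^i\times\cA^i$, and all $k\ge0$.
\end{assumption}

\begin{remark}
The assumption of \citet{jin} implies Assumption~\ref{as:mix} with the same constants. It is stated for all joint policies, which taken literally forces $|\cA|=1$, because a deterministic policy gives stationary mass zero to unused actions. This is why we introduce $\Pi$. For IQL, $\Pi$ need only contain the behavior policy. For INAC, $\sigma'$ becomes small when $\pi_{(t)}$ is nearly deterministic. However, our proof never uses that the sampling policy equals the policy in the backup. It therefore also covers sampling from a mixture of $\pi^i_{(t)}$ and the uniform policy, a variant suggested by \citet{jin}.
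\end{remark}

Fix $K\ge2$, $T\ge1$, and $\delta\in(0,1)$. The stepsizes are those of \citet{jin}:
\begin{gather}
\alpha_k=\frac{\alpha}{k+k_0},\qquad \alpha\ge\frac{2H}{\sigma'},\qquad k_0=\max(4\alpha,\,2M_2\log K),\label{eq:alpha}\\
\eta_0=\gamma\log|\cA|,\qquad \eta_t\ge\frac{2nH\log|\cA|}{\gamma^{2t-1}}\sum_{j<t}\eta_j\quad(t\ge1).\label{eq:eta}
\end{gather}
Let $\tau=\lceil M_2\log K\rceil$ and
\[
\varepsilon(\delta)=12\alpha H^2\sqrt{\frac{\tau\log(2mnK/\delta)}{K+k_0}}
+\frac{16\alpha\tau H^2}{\sigma'(K+k_0)}+\frac{4M_1H^2}{\sigma'K}.
\]

\begin{theorem}\label{thm:iql}
Under Assumption~\ref{as:mix} and \eqref{eq:alpha}, with probability at least $1-\delta$, the output of IQL satisfies, for every $\mu$,
\[
V^\mu_{\pi_*}-V^\mu_{\pi_K}\le
\underbrace{4nH\varepsilon(\delta)}_{\text{sampling}}+\underbrace{4n\gamma H^2\cE}_{\text{dependence}} .
\]
\end{theorem}

\begin{theorem}\label{thm:inac}
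Under Assumption~\ref{as:mix}, \eqref{eq:alpha}, and \eqref{eq:eta}, with probability at least $1-\delta$, the output of INAC satisfies
\[
\|Q_{\pi_*}-Q_{(T)}\|\le
\underbrace{4nH^2\varepsilon(\delta/T)}_{\text{critic}}
+\underbrace{3nH^2\gamma^{T-1}}_{\text{actor}}
+\underbrace{4n\gamma^2H^3\cE}_{\text{dependence}} .
\]
\end{theorem}

These imply the original theorems with their exact constants, which are
\begin{align*}
C_a(\delta)&=40\alpha H^2\sqrt{M_2\log K\,\big(\log(4mnM_2K/\delta)+\log\log K\big)},\\
C_b&=8H^2\max\Big\{\frac{144M_2\alpha\log K}{\sigma'}+4M_1(1+2M_2+4\alpha),\ 2M_2\log K+k_0\Big\}.
\end{align*}

\begin{corollary}[Theorems 1 and 2 of \citealp{jin}]\label{cor}
Let $B(\delta)=\frac{C_a(\delta)}{\sqrt{K+k_0}}+\frac{C_b}{K+k_0}$. In the settings of Theorems~\ref{thm:iql} and~\ref{thm:inac}, respectively, with probability at least $1-\delta$,
\begin{align*}
V^\mu_{\pi_*}-V^\mu_{\pi_K}&\le2nHB(\delta)+8n\gamma H^3\cE,\\
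\|Q_{\pi_*}-Q_{(T)}\|&\le2nH^2B(\delta/T)+4nH^2\gamma^{T-1}+8n\gamma H^4\cE .
\end{align*}
\end{corollary}

In particular, with the other parameters fixed, $\tilde{\mathcal O}(\epsilon^{-2})$ samples bring either algorithm within $\epsilon$ of its dependence error.

\subsection{Proof Sketch}

\paragraph{Step 1: Local Convergence.} Write the update of one agent as $q_{k+1}=q_k+\alpha_k(U_k+\xi_k)$, where $U_k$ is the conditional mean of the increment given the history $\tau$ steps earlier. The shifted iterate $q_k+\sum_{l=k}^{K-1}\alpha_l\xi_l$ moves by exactly $\alpha_kU_k$ and ends at $q_K$. It depends on the future, which is harmless because we analyze it path by path. The shift is $\tilde{\mathcal O}(\alpha H/\sqrt{k+k_0})$, and the contraction multiplies this by $\mathcal O(H)$. This is already the order of the original bound, so we never need to track how old noise is forgotten.

\paragraph{Step 2: The Global Residual.} When a Bellman operator acts on a sum of local tables, it involves only the marginals $P^i$. By \eqref{eq:dep}, these are close to the kernels that the agents learn. So the summed table has a small residual in the true MDP.

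\paragraph{Step 3: From Residuals to Policies.} A residual $\rho$ costs a greedy policy at most $2H\rho$, and it costs policy iteration at most $2\gamma H^2\rho$. An entropy bound shows that the actor performs policy iteration up to a geometrically decaying error.

\section{Conclusion}

The guarantees for IQL and INAC both follow from one bound on the Bellman residual of the summed tables, and that bound needs only Hoeffding's lemma and an induction. We have not tried to optimize the sampling error in $H$ or $\sigma'$. It would be interesting to know whether an equally short argument gives the sharp single-agent rates.

\newpage
\begin{center}{\LARGE\bfseries Appendices}\end{center}
\appendix

\section{Proofs of Theorem~\ref{thm:iql} and Theorem~\ref{thm:inac}}\label{app}

We use Hoeffding's lemma \citep{hoeffding}: if $X$ has mean zero and lies in an interval of length $2H$, then $\E e^{\lambda X}\le e^{\lambda^2H^2/2}$ for all real $\lambda$.

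\subsection{A Common Residual Bound for IQL and ITD}

Consider \eqref{eq:update} with either backup, the stepsizes \eqref{eq:alpha}, and any fixed sampling policy in $\Pi$, with stationary distribution $d$. Since $\alpha_k\le1$ and $1+\gamma H=H$, all table entries stay in $[0,H]$. For $x\in\cS^i\times\cA^i$, define
\[
\bar P^i(x,\cdot)=\sum_{z:\,z^i=x}\frac{d(z)}{d^i(x)}P^i(z,\cdot),\qquad
(F^iq)(x)=\cR^i(x)+\gamma\sum_y\bar P^i(x,y)(v^iq)(y).
\]
Both backups are nonexpansive, so $F^i$ is a $\gamma$-contraction. It preserves the set of tables with entries in $[0,H]$, so its fixed point $\bar q^i$ lies in that set.

\begin{lemma}\label{lem:local}
With probability at least $1-\delta$, we have $\|Q^i_K-\bar q^i\|\le\varepsilon(\delta)$ for all $i$.
\end{lemma}

\begin{proof}
Fix $i$ and write $q_k=Q^i_k$, $F=F^i$, $\bar q=\bar q^i$, $N_k=k+k_0$, and $L=\log(2mnK/\delta)$. Let $\cF_k=\sigma(Z_0,\dots,Z_k)$, with $\cF_k=\cF_0$ for $k<0$. Since $M_2\log K>1/2$, we have $\tau\le2M_2\log K\le k_0\le\max(4\alpha,2\tau)$.

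The update reads $q_{k+1}=q_k+\alpha_kG_k(q_k)$, where
\[
G_k(q)(x)=\mathbf 1\{Z^i_k=x\}\big(\cR^i(x)+\gamma(v^iq)(S^i_{k+1})-q(x)\big).
\]
If $Z_k$ had law $d$, the mean of $G_k(q)$ for a fixed $q$ would be $\bar G(q)(x)=d^i(x)(Fq-q)(x)$. On tables with entries in $[0,H]$, both $G_k$ and $\bar G$ are bounded by $H$ and are $2$-Lipschitz. Put
\[
U_k=\E[G_k(q_k)\mid\cF_{k-\tau}],\qquad \xi_k=G_k(q_k)-U_k,\qquad W_k=\sum_{l=k}^{K-1}\alpha_l\xi_l .
\]

\emph{(1) The drift.} We claim that
\begin{equation}\label{eq:bias}
\|U_k-\bar G(q_k)\|\le\beta_k:=8H\tau\alpha_k+2HM_1/K .
\end{equation}
If $k<\tau$, then $N_k\le\tau-1+\max(4\alpha,2\tau)\le4\alpha\tau$ because $\alpha\ge2$. So $\beta_k\ge2H$, and the claim is trivial. If $k\ge\tau$, then $N_k\ge2\tau$, so $\|q_k-q_{k-\tau}\|\le H\tau\alpha_{k-\tau}\le2H\tau\alpha_k$. Replacing $q_k$ by $q_{k-\tau}$ in both $U_k$ and $\bar G(q_k)$ therefore costs at most $8H\tau\alpha_k$. Given $\cF_{k-\tau}$, the table $q_{k-\tau}$ is fixed and the law of $Z_k$ is within $M_1e^{-\tau/M_2}\le M_1/K$ of $d$. The remaining difference is thus at most $2HM_1/K$.

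\emph{(2) The tail sums.} Split $\{k,\dots,K-1\}$ into its $2\tau$ residue classes $C$ modulo $2\tau$. If $l'<l$ lie in the same class, then $l'+1\le l-\tau$, so $\xi_{l'}$ is $\cF_{l-\tau}$-measurable. Given $\cF_{l-\tau}$, the variable $\xi_l(x)$ has mean zero and lies in an interval of length $2H$. H\"older's inequality across the classes, and Hoeffding's lemma applied successively within each class, give
\[
\E e^{\lambda W_k(x)}
\le\prod_C\Big(\E e^{2\tau\lambda\sum_{l\in C}\alpha_l\xi_l(x)}\Big)^{1/(2\tau)}
\le\exp\Big(\tau\lambda^2H^2\sum_{l\ge k}\alpha_l^2\Big)
\le\exp\Big(\frac{2\tau\lambda^2H^2\alpha^2}{N_k}\Big).
\]
Let $w_k=3\alpha H\sqrt{\tau L/N_k}$. Markov's inequality with the best $\lambda$ yields $\mathbb P(|W_k(x)|>w_k)\le2e^{-9L/8}\le\delta/(mnK)$. Hence, with probability at least $1-\delta$, we have $\|W_k\|\le w_k$ for all $k<K$ and all agents. Fix a sample path in this event.

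\emph{(3) The induction.} Define
\[
e_k=q_k+W_k-\bar q,\qquad \varepsilon_k=2H(2w_k+\beta_k/\sigma').
\]
Since $W_K=0$ and $\varepsilon_K=\varepsilon(\delta)$, it suffices to prove $\|e_k\|\le\varepsilon_k$ for all $k\le K$. For $k=0$ we have $\|e_0\|\le H+w_0\le\varepsilon_0$, because $\beta_0\ge2H$.

Suppose the bound holds at some $k<K$. The noise cancels from the recursion, leaving $e_{k+1}=e_k+\alpha_kU_k$. Fix $x$ and let $p=\alpha_kd^i(x)$, so that $2H/N_k\le p\le1$ by \eqref{eq:alpha}. Using \eqref{eq:bias} and $Fq_k-q_k=(Fq_k-\bar q)+W_k-e_k$, we obtain
\begin{align*}
|e_{k+1}(x)|
&\le(1-p)|e_k(x)|+p\big(\|Fq_k-\bar q\|+w_k+\beta_k/\sigma'\big)\\
&\le(1-p)\varepsilon_k+p\big(\gamma\varepsilon_k+2w_k+\beta_k/\sigma'\big)\\
&=\Big(1-\frac{p}{2H}\Big)\varepsilon_k
\le\Big(1-\frac1{N_k}\Big)\varepsilon_k
\le\frac{N_k}{N_{k+1}}\varepsilon_k\le\varepsilon_{k+1}.
\end{align*}
The second line uses $\|Fq_k-\bar q\|\le\gamma\|e_k-W_k\|$. The last step holds because $N_k\varepsilon_k$ is nondecreasing in $k$.
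\end{proof}

Let $Q_K(z)=\sum_iQ^i_K(z^i)$. Let $\cT=\cT_*$ for IQL, and let $\cT=\cT_\pi$ for ITD with the product policy $\pi$.

\begin{proposition}\label{prop:residual}
With probability at least $1-\delta$,
\[
\|\cT Q_K-Q_K\|\le\rho(\delta):=2n\varepsilon(\delta)+2n\gamma H\cE .
\]
\end{proposition}

\begin{proof}
Maximizing $Q_K(s',\cdot)$ over $\prod_i\cA^i$, or averaging it under a product policy, can be done one agent at a time. Therefore
\[
(\cT Q_K-Q_K)(z)=\sum_i\Big[(F^iQ^i_K-Q^i_K)(z^i)
+\gamma\sum_y\big(P^i(z,y)-\bar P^i(z^i,y)\big)(v^iQ^i_K)(y)\Big].
\]
On the event of Lemma~\ref{lem:local}, the first term in the bracket has absolute value at most $(1+\gamma)\|Q^i_K-\bar q^i\|\le2\varepsilon(\delta)$. The distribution $\bar P^i(z^i,\cdot)$ is a mixture of the $P^i(\tilde z,\cdot)$ with $\tilde z^i=z^i$, so it is within $2\cE$ of $P^i(z,\cdot)$ by \eqref{eq:dep}. As $v^iQ^i_K$ takes values in $[0,H]$, the second term has absolute value at most $2\gamma H\cE$.
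\end{proof}

\subsection{Proof of Theorem~\ref{thm:iql}}

Work on the event of Proposition~\ref{prop:residual}, with $\rho=\rho(\delta)$. The policy $\pi_K$ is greedy for $Q_K$, so $\cT_{\pi_K}Q_K=\cT_*Q_K$. By \eqref{eq:standard}, both $Q_{\pi_*}$ and $Q_{\pi_K}$ are within $H\rho$ of $Q_K$. Thus, for every $s$,
\[
V_{\pi_*}(s)\le\max_aQ_K(s,a)+H\rho=Q_K(s,\pi_K(s))+H\rho\le V_{\pi_K}(s)+2H\rho .
\]
Averaging over $s\sim\mu$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:inac}}

We may assume $|\cA|\ge2$, since otherwise there is only one policy. Write $Q_{t,K}(z)=\sum_iQ^i_{t,K}(z^i)$ and $\theta_t(z)=\sum_i\theta^i_t(z^i)$, and let $\rho=\rho(\delta/T)$.

\subsubsection{Analysis of the Critic}

Given the history at the start of round $t$, the policy $\pi_{(t)}$ is fixed and Proposition~\ref{prop:residual} applies. By a union bound, with probability at least $1-\delta$,
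\begin{equation}\label{eq:critic}
\|\cT_{\pi_{(t)}}Q_{t,K}-Q_{t,K}\|\le\rho\qquad\text{for all }t<T .
\end{equation}
We work on this event from now on.

\subsubsection{Analysis of the Actor}

We first bound the amount by which the new policy fails to be greedy:
\[
g_t=\max_s\Big[\max_aQ_{t,K}(s,a)-\sum_a\pi_{(t+1)}(a\mid s)Q_{t,K}(s,a)\Big].
\]
If $\nu(a)\propto e^{u(a)}$ is a distribution on $\cA$, then $\max u-u(a)\le-\log\nu(a)$. Averaging under $\nu$ and bounding the entropy gives $\max u-\sum_a\nu(a)u(a)\le\log|\cA|$. Apply this to $u=\theta_t(s,\cdot)+\eta_tQ_{t,K}(s,\cdot)$, for which $\nu=\pi_{(t+1)}(\cdot\mid s)$. With $\Sigma_t=\sum_{j<t}\eta_j$, we have $0\le\theta_t\le nH\Sigma_t$, and so
\[
\eta_tg_t\le\log|\cA|+nH\Sigma_t .
\]
For $t\ge1$ we have $\log|\cA|=\eta_0/\gamma\le\Sigma_t/\gamma$, so the right side is at most $(1/\gamma+nH)\Sigma_t\le nH\Sigma_t/\gamma$. Since $2\log|\cA|\ge1$, condition \eqref{eq:eta} now gives
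\begin{equation}\label{eq:gap}
g_0\le1/\gamma,\qquad g_t\le\gamma^{2t-2}\quad(t\ge1).
\end{equation}

Next, fix $t<T$ and write $Q=Q_{t,K}$, $\pi'=\pi_{(t+1)}$, and $\Delta_t=\|Q_{\pi_*}-Q_{(t)}\|$. By \eqref{eq:critic},
\[
\cT_{\pi'}Q\ge\cT_*Q-\gamma g_t\ge\cT_{\pi_{(t)}}Q-\gamma g_t\ge Q-(\rho+\gamma g_t).
\]
Hence $Q_{\pi'}\ge Q-H(\rho+\gamma g_t)$ by \eqref{eq:standard}. Applying $\cT_{\pi'}$ to both sides gives
\[
Q_{\pi'}\ge\cT_*Q-\gamma g_t-\gamma H(\rho+\gamma g_t)=\cT_*Q-\gamma H(\rho+g_t).
\]
Also, \eqref{eq:standard} and \eqref{eq:critic} give $\|Q-Q_{(t)}\|\le H\rho$, so $\|Q_{\pi_*}-\cT_*Q\|\le\gamma(\Delta_t+H\rho)$. As $Q_{\pi'}\le Q_{\pi_*}$, we conclude that
\[
\Delta_{t+1}\le\gamma\Delta_t+\gamma H(2\rho+g_t).
\]
Finally, $\Delta_0\le nH$, and \eqref{eq:gap} gives $\sum_{t<T}\gamma^{T-t}g_t\le(1+H)\gamma^{T-1}$. Therefore
\[
\Delta_T\le nH\gamma^T+H(1+H)\gamma^{T-1}+2\gamma H^2\rho\le3nH^2\gamma^{T-1}+2\gamma H^2\rho .
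\]
Substituting $\rho=\rho(\delta/T)$ proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor}}

If $K<k_0$, then $B(\cdot)\ge8H^2k_0/(K+k_0)\ge4H^2$. Both claims are then trivial, since their left sides are at most $nH$.

Suppose $K\ge k_0$. Then $1/(\sigma'K)\le\alpha/(K+k_0)$, because $1/\sigma'\le\alpha/2$. Together with $\tau\le2M_2\log K$, this gives
\[
2\varepsilon(\delta)\le24\sqrt2\,\alpha H^2\sqrt{\frac{M_2\log K\,\log(2mnK/\delta)}{K+k_0}}
+\frac{H^2}{K+k_0}\Big(\frac{64M_2\alpha\log K}{\sigma'}+8M_1\alpha\Big).
\]
The first term is at most $C_a(\delta)/\sqrt{K+k_0}$, since $24\sqrt2<40$ and $2M_2\log K\ge1$. The second is at most $C_b/(K+k_0)$. Thus $2\varepsilon(\delta)\le B(\delta)$ for every $\delta\in(0,1)$, and Theorems~\ref{thm:iql} and~\ref{thm:inac} imply the two claims term by term. \qed

\end{document}
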